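\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf e}
\newcommand{\enorm}[1]{\Vert #1\Vert_2}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[]{Undetectable Mixed Operators in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sparse signal that is encoded with one matrix and decoded with
another is recovered stably if the two matrices are close. A user who
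does not know the encoder cannot check this, and sees only how well
the output fits the measurements. We ask what a mismatch can do if the
fit is \emph{always} good. Suppose that both matrices have the
restricted isometry property and that every $s$-sparse signal leaves a
relative residual of at most $\eps$. We show that after one fixed
permutation and rescaling, and outside one fixed set of $O(\eps^2s)$
coordinates, every $s$-sparse signal is recovered with relative error
$O(\eps+\eps^2\sqrt s)$. Discarding $O(\eps^2s)$ further coordinates,
which depend on the signal, lowers the error to $O(\eps)$. These
bounds are sharp, and they follow from a characterization of
undetectable mismatches whose constants are independent of the
sparsity and the dimensions. There are thus two thresholds. At
$\eps\approx s^{-1/2}$ large errors can hide in fixed coordinates, and
at $\eps\approx s^{-1/4}$ they can move with the signal.
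\end{abstract}
\maketitle

\section{Introduction}

Compressed sensing is concerned with reconstructing a signal that has
few significant entries from far fewer linear measurements than its
length. Let $\K$ be $\mathbb R$ or $\mathbb C$, write $\|x\|_0$ for
the number of non-zero entries of $x\in\K^d$, and let
$$
\Sigma_s=\{x\in\K^d:\|x\|_0\le s\}
$$
be the set of $s$-sparse signals. We write $x(j)$ for the entries of
$x$ and $\ee_j$ for the standard basis vectors. The vector $x|_J$
keeps the entries indexed by $J$, and $x_s$ keeps $s$ entries of
largest magnitude. The columns of a matrix $\Phi$ indexed by $J$ form
$\Phi_J$. The standard condition for recovering $x$ from $y=\Phi x+e$
is the following.

\begin{definition}
A matrix $\Phi\in\K^{m\times d}$ has the \emph{restricted isometry
property} (RIP) with parameters $(s,\delta)$ if
$$
(1-\delta)\enorm{x}^2\le\enorm{\Phi x}^2\le(1+\delta)\enorm{x}^2
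\qquad\text{for all }x\in\Sigma_s.
$$
\end{definition}

For fixed $\delta$, a normalized Gaussian matrix with on the order of
$s\log(ed/s)$ rows has this property with high probability. By
\cite[Prop.~3.5]{NT}, it implies for every $x\in\K^d$ that
\begin{equation}\label{tail}
\enorm{\Phi x}\le\sqrt{1+\delta}\,\big(\enorm{x}+\|x\|_1/\sqrt s\big).
\end{equation}
Under the RIP one can recover signals by $\ell_1$-minimization
\cite{CRT} or by greedy methods. Our model decoder is Needell and
Tropp's Compressive Sampling Matching Pursuit.

\begin{theorem}[CoSaMP \cite{NT}]\label{thm:cosamp}
Let $\Phi$ have the RIP with parameters $(4s,0.1)$. On input $y$, the
$k$th iterate $a^k$ of CoSaMP is $s$-sparse, and for every
$z\in\Sigma_s$,
$$
\enorm{a^k-z}\le2^{-k}\enorm{z}+20\enorm{y-\Phi z}.
$$
\end{theorem}

Accordingly, we call a map $y\mapsto x^\sharp\in\Sigma_s$ a
\emph{stable decoder} for $\Phi$ if
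\begin{equation}\label{stable}
\enorm{x^\sharp-z}\le C_0\enorm{y-\Phi z}
\qquad\text{for all $y$ and all }z\in\Sigma_s.
\end{equation}
Any limit point of the CoSaMP iterates gives one, with $C_0=20$.

\section{Undetectable Mixed Operators}

Suppose now that the measurements are $y=Ax+e$, while the decoder is
built from a different matrix $\Phi$. Let $\enorm{A}^{(s)}$ denote the
largest spectral norm of an $s$-column submatrix of $A$. Herman and
Strohmer \cite{HS} for $\ell_1$-minimization, and Herman and Needell
\cite{HN} for CoSaMP, showed that the mismatch adds a relative error
of order $\enorm{A-\Phi}^{(s)}$ on sparse signals. It is pointed out
in \cite{HN} that operators may be mixed without the user's knowledge.
Such a user knows neither $A$ nor $x$, and the natural warning sign is
a large residual $y-\Phi x^\sharp$. This leads to our question:
\emph{how wrong can the output be if no sparse signal ever produces a
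large residual?}

To make this precise, define the \emph{residual level}
\begin{equation}\label{rho}
\rho_s=\max_{x\in\Sigma_s,\ \enorm{x}=1}\ \min_{z\in\Sigma_s}
\enorm{Ax-\Phi z}.
\end{equation}
By \eqref{stable} and the RIP, $\rho_s$ is within a constant factor of
the largest residual that a stable decoder leaves on noiseless
measurements of unit vectors in $\Sigma_s$.

Some mismatches are plainly invisible. Call $M$ \emph{monomial} if it
is a permutation matrix times an invertible diagonal matrix. If
$A=\Phi M$ then $\rho_s=0$, and the decoder returns $Mx$. We therefore
compare the output with $Mx$, and measure the mismatch by
$$
\Delta_s=\inf_{M\text{ monomial}}\enorm{A-\Phi M}^{(s)}.
$$
Clearly $\rho_s\le\Delta_s$. We also use the weak $\ell_1$ quasi-norm
$\|v\|_{1,\infty}=\max_k kv_k^*$, where $v_1^*\ge v_2^*\ge\cdots$ are
the magnitudes of the entries of $v$.

\subsection{Undetectable Mismatch in Dictionary Learning}

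The closest earlier results concern the uniqueness of dictionaries.
Aharon, Elad and Bruckstein \cite{AEB} and Hillar and Sommer
\cite{HiS} treat exact fits. Their work shows that $\rho_s=0$ forces
$A=\Phi M$ when $s<d$ and $A$ is injective on $\Sigma_s$. Garfinkle
and Hillar \cite{GH} made this stable. If the residual is at most a
sufficiently small $\eps$ on a suitable finite set of signals, then
every column of $A-\Phi M$ has norm at most $C'\eps$, where $C'$
depends on $A$ and on the signals. Unlike us, they need no RIP for
$\Phi$. Nelson, Karaletsos and Locatello \cite{NKL} obtain
near-identifiability of columns and signals under hypotheses of RIP
type. Local results for random signals appear in \cite{GJB,Sch}.

The arguments of \cite{GH,NKL} match the columns one by one and then
sum the column errors over the support of the signal. The summation
loses a factor $\sqrt s$. More seriously, matching every column is
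impossible in general once $\rho_s$ is of order $1/\sqrt s$
(Proposition~\ref{prop:sharp}(a)). A residual of a fixed percentage
lies beyond this range when $s$ is large. We know of no earlier
description of the undetectable mismatches there.

\subsection{Undetectable Mismatch in CoSaMP}

Our main result gives such a description at every residual level. From
now on $C,c>0$ denote constants that depend only on $\delta$, and
$X\lesssim Y$ means $X\le CY$.

\begin{theorem}\label{thm:main}
Let $\delta<1$, $\eps>0$ and $d\ge2s$. Let $A,\Phi\in\K^{m\times d}$
have the RIP with parameters $(2s,\delta)$ and $(4s,\delta)$,
respectively. If $\rho_s\le\eps$, then there are a monomial matrix
$M$, with non-zero entries between $c$ and $C$ in magnitude, and a set
$R$ of at most $C\eps^2s$ indices, such that every $x\in\Sigma_s$
satisfies
\begin{equation}\label{decomp}
Ax=\Phi(Mx+u+v)+w
\end{equation}
for some vectors with $\supp u\subseteq R$ and
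$$
\|v\|_0\le C\eps^2s,\qquad
\|v\|_{1,\infty}\le C\eps^2\sqrt s\,\enorm{x},\qquad
\enorm{w}\le C\eps\enorm{x}.
$$
Conversely, if for some monomial $M$ every $x\in\Sigma_s$ satisfies
\eqref{decomp} with $\|u+v\|_0\le\eps^2s$ and
$\enorm{w}\le\eps\enorm{x}$, then $\rho_s\le C\eps$.
\end{theorem}

No closeness of $A$ and $\Phi$ is assumed. The theorem answers our
question as follows.

\begin{corollary}\label{cor:decode}
Let $A,\Phi,M,R$ be as in Theorem~\ref{thm:main}, with
$\rho_s\le\eps$. Let $x$ be an arbitrary signal, and let $x^\sharp$ be
the output of a stable decoder for $\Phi$ on $y=Ax+e$. Then
\begin{multline*}
\enorm{(x^\sharp-Mx)|_{R^c}}\le C(1+C_0)\Big((\eps+\eps^2\sqrt s)\enorm{x}\\
+\enorm{x-x_s}+\frac{\|x-x_s\|_1}{\sqrt s}+\enorm{e}\Big).
\end{multline*}
The term $\eps^2\sqrt s$ can be omitted if $R$ is enlarged by at most
$C\eps^2s$ indices that depend on $x$.
\end{corollary}

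It also yields a converse to the perturbation bound of \cite{HN}, in
the same norm.

\begin{corollary}\label{cor:norm}
Let $d\ge2s$, and let $A$ and $\Phi$ have the RIP as in
Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $\rho_s\le\eps\le c/\sqrt s$, then $\Delta_s\le C\eps$.
\item[(ii)] If $\rho_k\le\eps$ for all $k\le s$, then
$\Delta_s\le C(\eps+\eps^2\sqrt s)$.
\end{enumerate}
\end{corollary}

We now prepare the proof of Theorem~\ref{thm:main}. For
$x\in\Sigma_s$, let $f(x)$ minimize $\enorm{Ax-\Phi z}$ over
$z\in\Sigma_s$. We break ties by a fixed ordering of the $s$-element
supports, so that $f$ is Borel and homogeneous. Throughout the lemmas
we assume $\rho_s\le\eps\le\eps_0$, where $\eps_0$ is small and
depends only on $\delta$, and we put
$$
r=\eps^2s,\qquad f^j=f(\ee_j).
$$
The RIP gives $c\enorm{x}\le\enorm{f(x)}\le C\enorm{x}$. If $x$ and
$x'$ are supported in a common set of size $s$, the RIP of $\Phi$ on
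$\Sigma_{3s}$ also gives
\begin{equation}\label{quasi}
\enorm{f(x+x')-f(x)-f(x')}\lesssim\eps(\enorm{x}+\enorm{x'}).
\end{equation}
Let $Q_U$ be the orthogonal projection onto the orthogonal complement
of the range of $\Phi_U$.

Iterating \eqref{quasi} would lose a factor that grows with $s$. The
first lemma avoids this. It combines a minimax argument with the
Hermite analysis of Gaussian linearity tests, as used by Khot and
Moshkovitz \cite{KM}.

\begin{lemma}[Linearization]\label{lem:lin}
For each set $S$ with $|S|\le s$ there is a $d\times d$ matrix $T_S$,
with at most $4s$ non-zero rows and with zero columns outside $S$,
such that $\enorm{T_S}\lesssim1$ and
$$
\enorm{f(x)-T_Sx}\lesssim\eps\enorm{x}\qquad\text{whenever }\supp x\subseteq S.
$$
\end{lemma}

\begin{proof}
Let $\Gamma=\sum_kv^k(v^k)^*$ be a positive semidefinite matrix of
trace one on $\K^S$. Let $\gamma,\gamma'$ be independent standard real
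Gaussian vectors, and put $g=\sum_k\gamma(k)v^k$ and $F(\gamma)=f(g)$.
By \eqref{quasi},
$$
\E\Big\|F\Big(\frac{\gamma+\gamma'}{\sqrt2}\Big)
-\frac{F(\gamma)+F(\gamma')}{\sqrt2}\Big\|_2^2\lesssim\eps^2.
$$
Let $F=\sum_kF^{[k]}$ be the Hermite expansion by degree. The
conditional expectation, given $\gamma$, of the vector inside the norm
is
$$
(1-\sqrt2)F^{[0]}+\sum_{k\ge2}(2^{-k/2}-2^{-1/2})F^{[k]}.
$$
Each coefficient here exceeds $1/5$ in magnitude, so orthogonality
gives $\E\enorm{F-F^{[1]}}^2\lesssim\eps^2$.

Let $U=\{i:\PP(i\in\supp F)>1/2\}$, so that $|U|\le2s$. The real and
imaginary parts of each coordinate of $F^{[1]}$ are centered
Gaussians. Such a variable has at least a fixed fraction of its second
moment on any event of probability at least $1/2$. For $i\notin U$ we
apply this to the event $i\notin\supp F$, and summing over $i$ gives
$\E\enorm{F^{[1]}|_{U^c}}^2\lesssim\E\enorm{F-F^{[1]}}^2$. Hence
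$\E\enorm{F|_{U^c}}^2\lesssim\eps^2$, and
$$
\tr(\Gamma A_S^*Q_UA_S)=\E\enorm{Q_UAg}^2\lesssim\eps^2.
$$

Such a set $U$ exists for every $\Gamma$. By the minimax theorem there
is a single \emph{random} set $U$, with $|U|\le2s$, such that
$\E\enorm{Q_UAx}^2\lesssim\eps^2\enorm{x}^2$ for all $x$ supported in
$S$. The RIP of $\Phi$ gives
$$
\enorm{f(x)|_{U^c}}\lesssim\enorm{Q_U\Phi f(x)}
\le\enorm{Q_UAx}+\eps\enorm{x}.
$$
Let $V=\{i:\PP(i\in U)>1/2\}$. Then $|V|\le4s$ and
$$
\enorm{f(x)|_{V^c}}^2\le2\,\E\enorm{f(x)|_{U^c}}^2\lesssim\eps^2\enorm{x}^2.
$$
Thus $\enorm{Ax-\Phi(f(x)|_V)}\lesssim\eps\enorm{x}$. The matrix
$\Phi_V^\dagger A_S$, padded with zeros, has the required properties.
\end{proof}

We next count the columns of $\Phi$ needed to represent a set of
columns of $A$. For index sets $J,B$ and a vector $v$, define
$$
\mu(J,B)=\sum_{j\in J}\enorm{f^j|_{B^c}}^2,\qquad
\Psi(v)=\sum_i\min\{|v(i)|^2,1/s\}.
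$$
Note that $\Psi(v)\le\min\{\enorm{v}^2,\|v\|_0/s\}$ and
$\Psi(v+v')\le2\Psi(v)+2\Psi(v')$.

\begin{lemma}\label{lem:rank}
If $|J|\le2s$, then $|J|-|B|\lesssim\mu(J,B)+r$ for every $B$.
\end{lemma}

\begin{proof}
We have $\enorm{Q_BA\ee_j}\lesssim\enorm{f^j|_{B^c}}+\eps$, so
$\|Q_BA_J\|_F^2\lesssim\mu(J,B)+r$. The matrices $Q_BA_J$ and $A_J$
agree on a subspace of dimension at least $|J|-|B|$. The RIP of $A$
therefore gives $\|Q_BA_J\|_F^2\ge(1-\delta)(|J|-|B|)$.
\end{proof}

For the opposite bound we construct signals that use up almost all $s$
entries available to the decoder. The tool is Bang's lemma from the
plank problem \cite{Bang}. Given vectors $u^k$ and real numbers
$\omega_k$, there are signs $\sigma_k$ for which $g=\sum_k\sigma_ku^k$
satisfies
\begin{equation}\label{bang}
|\re\langle g,u^k\rangle+\omega_k|\ge\enorm{u^k}^2\qquad\text{for all }k.
\end{equation}
To see this, maximize $\enorm{g}^2+2\sum_k\sigma_k\omega_k$ over the
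signs and flip one sign.

\begin{lemma}[Localization]\label{lem:local}
For each $J$ with $|J|\le s$ there is a set $N(J)$ such that
$$
|N(J)|\le|J|+Cr,\qquad\mu(J,N(J))\lesssim r,\qquad
\Psi(f(x)|_{N(J)^c})\lesssim\eps^2,
$$
the last for all $x$ supported in $J$ with $\enorm{x}\le1$.
\end{lemma}

\begin{proof}
First let $|J|=s$. Put $T=T_J$ and $t^i=T^*\ee_i$, so that
$(Tx)(i)=\langle x,t^i\rangle$. For $\theta\in(0,1)$ to be chosen, let
$$
B=\{i:\enorm{t^i}\ge\theta\},\qquad b=\max\{s-|B|,0\},\qquad
\nu=\sum_{i\notin B}\enorm{t^i}^2.
$$
Until $\theta$ is chosen, constants do not depend on it.
Lemmas~\ref{lem:lin} and~\ref{lem:rank} give
\begin{equation}\label{bnu}
|B|\le4s,\qquad\mu(J,B)\lesssim\nu+r,\qquad b\lesssim\nu+r.
\end{equation}

Let $x$ be supported in $J$ with $\enorm{x}\le1$. Apply \eqref{bang}
to the vectors $t^i/\sqrt s$, $i\in B$, each listed twice, once with
offset $0$ and once with offset $\re\langle x,t^i\rangle/\sqrt s$. We
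obtain $g$, supported in $J$, with
$$
|(Tg)(i)|\ge\theta^2/\sqrt s\quad\text{and}\quad
|(T(x+g))(i)|\ge\theta^2/\sqrt s\qquad(i\in B).
$$
Also $g=T^*\zeta$, where $\zeta$ has at most $4s$ non-zero entries,
each of magnitude $2/\sqrt s$. So $\enorm{g}\lesssim1$. By
Lemma~\ref{lem:lin}, each of $f(g)$ and $f(x+g)$ vanishes at no more
than $C\theta^{-4}r$ indices of $B$. Both vectors are $s$-sparse.
Hence $|B|\le s+C\theta^{-4}r$, and each has at most
$b+C\theta^{-4}r$ non-zero entries outside $B$. Their difference is
within $C\eps$ of $Tx$. Therefore, with $k=2b+C\theta^{-4}r$,
\begin{equation}\label{few}
(Tx)|_{B^c}\text{ is within $C\eps$ of a vector with at most $k$ non-zero entries.}
\end{equation}

Now let $x$ have independent uniform entries $\pm1/\sqrt s$ on $J$,
and put $Z=(Tx)|_{B^c}$. Then $\E\enorm{Z}^2=\nu/s$ and
$$
\E\|Z\|_4^4\le\frac3{s^2}\sum_{i\notin B}\enorm{t^i}^4\le\frac{3\theta^2\nu}{s^2}.
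$$
By \eqref{few} and Cauchy--Schwarz,
$\enorm{Z}^2\le C\eps^2+\sqrt k\,\|Z\|_4^2$. Taking expectations,
$$
\nu\le Cr+\sqrt{3k\theta^2\nu}\le Cr+\tfrac12\nu+\tfrac32k\theta^2.
$$
With \eqref{bnu} this gives $\nu\le C\theta^2\nu+C\theta^{-2}r$. Fix
$\theta$ so that $C\theta^2\le1/2$. Then $\nu$, $b$, $k$ and
$\mu(J,B)$ are all $\lesssim r$. By \eqref{few} and
Lemma~\ref{lem:lin}, the set $N(J)=B$ has the three required
properties.

If $|J|<s$, use $d\ge2s$ to choose sets $S,S'$ of size $s$ with
$S\cap S'=J$, and put $N(J)=N(S)\cap N(S')$. The second and third
properties follow by adding those for $S$ and $S'$.
Lemma~\ref{lem:rank}, applied to $S\cup S'$, gives
$|N(S)\cup N(S')|\ge2s-|J|-Cr$. Since $|N(S)|+|N(S')|\le2s+Cr$, the
first property follows.
\end{proof}

Intersecting supports, as we just did, is the basic step in
\cite{HiS,GH}. Here it cannot isolate single columns, because $r$ may
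be large. We use random bisections instead.

\begin{lemma}[Matching]\label{lem:match}
There are a permutation $\pi$ and a set $E$ with $|E|\lesssim r$ such
that $c\le|f^j(\pi(j))|\le C$ for all $j\notin E$.
\end{lemma}

\begin{proof}
Let $\tau_j$ be the distance from $f^j$ to $\Sigma_1$. We first show
that
\begin{equation}\label{tau}
\sum_{j\in S}\tau_j^2\lesssim r\qquad\text{whenever }|S|=s.
\end{equation}
Put $T=T_S$ and $W_i(J)=\sum_{j\in J}|T_{ij}|^2$. Consider a partition
$S=J\cup J'$. Lemma~\ref{lem:rank} gives $|N(J)\cup N(J')|\ge s-Cr$,
so $|N(J)\cap N(J')|\lesssim r$. The rows of $T$ have norm
$\lesssim1$. Hence
$$
\sum_i\min\{W_i(J),W_i(J')\}
\le\sum_{i\notin N(J)}W_i(J)+\sum_{i\notin N(J')}W_i(J')+Cr\lesssim r.
$$
For a uniformly random partition and a non-zero row $i$, the expected
minimum is at least
$$
\frac{\E\,W_i(J)W_i(J')}{W_i(S)}
=\frac{\sum_{j\ne k}|T_{ij}|^2|T_{ik}|^2}{4W_i(S)}
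\ge\frac14\Big(W_i(S)-\max_j|T_{ij}|^2\Big).
$$
Form $T'$ by keeping one largest entry in each row indexed by $N(S)$
and setting all other entries of $T$ to zero. Then
$\|T-T'\|_F^2\lesssim r$, and $T'$ has at most $s+Cr$ non-zero
entries. The $s$ columns of $T$ indexed by $S$ have norm at least $c$,
so at most $Cr$ of them vanish in $T'$. By counting entries, at most
$Cr$ columns of $T'$ have two or more non-zero entries. These
contribute $\lesssim r$ to \eqref{tau}. For the others,
$\tau_j\le\enorm{(T-T')\ee_j}+C\eps$. This proves \eqref{tau}.

Let $E=\{j:\tau_j>c_1\}$ for a small constant $c_1$. For $j\notin E$,
let $\pi(j)$ be the position of a largest entry of $f^j$, and let
$\lambda_j$ be that entry. Then
$\enorm{A\ee_j-\lambda_j\Phi\ee_{\pi(j)}}\le\eps+2c_1$. If
$\eps+2c_1\le\frac12\sqrt{1-\delta}$, this gives
$c\le|\lambda_j|\le C$ with constants independent of $c_1$. If
$\pi(j)=\pi(k)$ for some $j\ne k$, then
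$$
\enorm{A(\ee_j/\lambda_j-\ee_k/\lambda_k)}\lesssim\eps+c_1.
$$
We fix $c_1$ so small that this contradicts the RIP of $A$ whenever
$\eps\le c_1$. Then $\pi$ is injective outside $E$ and extends to a
permutation. Finally, if $|E|\ge s$ then \eqref{tau} gives
$c_1^2\lesssim\eps^2$, which is false for small $\eps_0$. So $E$ lies
in a set of size $s$, and \eqref{tau} gives $|E|\lesssim r$.
\end{proof}

Relabel the columns of $\Phi$ so that $\pi$ is the identity. Let $M$
be diagonal, with $M_{jj}=f^j(j)$ for $j\notin E$ and $M_{jj}=1$ for
$j\in E$, and put
$$
D(x)=f(x)-Mx.
$$
To pass from columns to signals we decouple by a random subset, in the
manner of Bourgain and Tzafriri \cite{BT}.

\begin{lemma}\label{lem:psi}
There is a constant $C_1\ge1$ such that $\Psi(D(x))\le C_1\eps^2$ for
all $x\in\Sigma_s$ with $\enorm{x}\le1$.
\end{lemma}

\begin{proof}
Let $|J|\le s$. Each $j\in J\setminus(E\cup N(J))$ contributes at
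least $c^2$ to $\mu(J,N(J))$. So $|J\setminus N(J)|\lesssim r$, and
hence $|N(J)\setminus J|\lesssim r$. Lemma~\ref{lem:local} now gives
\begin{equation}\label{off}
\Psi(f(x')|_{J^c})\lesssim\eps^2
\qquad\text{if }\supp x'\subseteq J\text{ and }\enorm{x'}\le1.
\end{equation}
This controls $D(x)$ outside $S=\supp x$. Put $T=T_S$. For $j\in S$,
$$
(Tx-Mx)(j)=(T_{jj}-M_{jj})x(j)+h(j),\qquad
h(j)=\sum_{k\ne j}T_{jk}x(k).
$$
We have $|T_{jj}-M_{jj}|\lesssim\eps$ for $j\in S\setminus E$, so the
first terms form a vector with $\Psi\lesssim\eps^2+|E|/s\lesssim\eps^2$.

Let $J$ be a uniformly random subset of $S$, and fix $j\in S$. Given
$j\notin J$, the variables $X=(T(x|_J))(j)$ and $h(j)-X$ have the same
distribution. Thus with probability at least $1/4$ we have both
$j\notin J$ and $|X|\ge|h(j)|/2$. By \eqref{off} and
Lemma~\ref{lem:lin},
$$
\Psi(h)\le16\,\E\,\Psi\big((T(x|_J))|_{J^c}\big)\lesssim\eps^2.
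$$
Since $\enorm{f(x)-Tx}\lesssim\eps$, the lemma follows.
\end{proof}

Each signal therefore has few large errors. It remains to show that
the very large ones occur in a set that does not depend on the signal.
If they did not, we could thin out the responsible signals by a form
of Maurey's empirical method \cite{Pis} and add them, producing one
sparse signal with too many large errors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By homogeneity it suffices to treat unit vectors $x\in\Sigma_s$. We
will find $R$, and restrictions $u,v$ of $D(x)=f(x)-Mx$ with the
stated bounds, such that
\begin{equation}\label{goal}
\enorm{f(x)-Mx-u-v}\lesssim\eps.
\end{equation}
The vector in \eqref{goal} is then $2s$-sparse, so \eqref{decomp}
follows. If $\eps>\eps_0$ we may take $M=I$, $R=\emptyset$ and
$u=v=0$, because $\enorm{\Phi f(x)}\le\enorm{Ax}$. So assume
$\eps\le\eps_0$, and let $M$ be as above.

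Let $D^+(x)$ consist of the entries of $D(x)$ of magnitude at least
$1/\sqrt s$. By Lemma~\ref{lem:psi},
$$
\|D^+(x)\|_0\le C_1r,\qquad\enorm{D(x)-D^+(x)}^2\le C_1\eps^2.
$$
Thus \eqref{goal} holds with $u=D^+(x)|_R$ and $v=D^+(x)|_{R^c}$, for
any $R$. If $C_1r<1$ then $D^+(x)=0$, and we take $R=\emptyset$.
Otherwise let $n=\lceil Kr\rceil$, where the constants $K\ge C_1$ and
$L$ are chosen below. Call a set $U$ with $1\le|U|\le n$ a
\emph{spike} if some unit vector $x\in\Sigma_s$ has
$$
|D(x)(i)|\ge\frac{16Ln}{|U|\sqrt s}\qquad\text{for all }i\in U.
$$
We claim that any family of disjoint spikes covers fewer than $n$
indices.

Granting the claim, let $R$ be the union of a maximal such family.
Then $|R|<n\lesssim r$. For every unit $x\in\Sigma_s$ we have
$\|v\|_0\le n$, and maximality gives $v_k^*<16Ln/(k\sqrt s)$ for
$k\le n$. Hence $\|v\|_{1,\infty}\lesssim r/\sqrt s=\eps^2\sqrt s$, as
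required.

Suppose the claim fails. Then there are disjoint spikes $U_a$, with
witnesses $x^a$, such that $n\le\sum_a|U_a|\le2n$. Put
$p_a=|U_a|/(16n)$. Then
\begin{equation}\label{pa}
\sum_ap_a\le\frac18,\qquad
p_a|D(x^a)(i)|\ge\frac L{\sqrt s}\quad(i\in U_a).
\end{equation}
The constants in the rest of this argument do not depend on $K$ or
$L$.

Fix $a$ and let $G_a=T_{\supp x^a}-M$. Independently for
$j\in\supp x^a$, set
$$
z^a(j)=\frac{p_ax^a(j)}{q_j}\quad\text{with probability}\quad
q_j=\min\{1,\ p_a(1+s|x^a(j)|^2)\},
$$
and let all other entries of $z^a$ be zero. Then $\E z^a=p_ax^a$ and
$\E\|z^a\|_0\le2p_as$. Since $q_j\ge p_a$, we have
$\E\enorm{z^a}^2\le p_a$. The variance of $z^a(j)$ is zero if $q_j=1$,
and is at most $p_a^2|x^a(j)|^2/q_j\le p_a/s$ otherwise. The rows of
$G_a$ have norm $\lesssim1$, so each entry of $G_az^a$ has variance
$\lesssim1/s$. By three applications of Markov's inequality, we can
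fix an outcome with
$$
\|z^a\|_0\le8p_as,\qquad\enorm{z^a}^2\le4p_a,\qquad
\enorm{(G_az^a-p_aG_ax^a)|_{U_a}}^2\lesssim|U_a|/s.
$$

By \eqref{pa}, the union $S$ of the supports of the $z^a$ has at most
$s$ elements. Let $G=T_S-M$. By Lemma~\ref{lem:lin}, both $Gz^a$ and
$G_az^a$ are within $C\eps\sqrt{p_a}$ of $D(z^a)$, and $G_ax^a$ is
within $C\eps$ of $D(x^a)$. Also $\eps^2p_a\le|U_a|/s$, because
$n\ge r$. Therefore
$$
\enorm{(Gz^a-p_aD(x^a))|_{U_a}}^2\le C_2|U_a|/s
$$
for a constant $C_2$. Take $L=1+\sqrt{2C_2}$. By \eqref{pa}, at least
half of the indices $i\in U_a$ satisfy $|(Gz^a)(i)|\ge1/\sqrt s$.

Let $z=\sum_a\sigma_az^a$ with independent uniform signs. For each of
the at least $n/2$ indices just found, flipping the corresponding sign
shows that $|(Gz)(i)|\ge1/\sqrt s$ with probability at least $1/2$.
Hence
$$
\E\Psi(Gz)\ge\frac n{4s}\ge\frac{K\eps^2}4.
$$
On the other hand, $\Psi(tv)\le t^2\Psi(v)$ for $t\ge1$, so
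Lemmas~\ref{lem:lin} and~\ref{lem:psi} give
$\Psi(Gz)\lesssim\eps^2\max\{1,\enorm{z}^2\}$. Since
$\E\enorm{z}^2\le4\sum_ap_a\le1/2$, we obtain
$\E\Psi(Gz)\lesssim\eps^2$. For a large enough constant $K$ this is a
contradiction, and the claim is proved.

For the converse we may assume $\eps\le1$, since $\rho_s\le\sqrt2$.
Deleting the smallest entries of a vector shows that
\begin{equation}\label{prune}
\enorm{z-z_k}\le\sqrt{t/k}\,\enorm{z}\qquad\text{if }\|z\|_0\le k+t.
\end{equation}
For a unit vector $x\in\Sigma_s$, the vector $z=Mx+u+v$ has at most
$s+\eps^2s$ non-zero entries, and $\enorm{z}\lesssim1$ by the RIP. So
\eqref{prune} gives $\enorm{Ax-\Phi z_s}\lesssim\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decode}]
By \eqref{stable},
$$
\enorm{x^\sharp-f(x_s)}\le C_0\big(\eps\enorm{x}+\enorm{A(x-x_s)}+\enorm{e}\big).
$$
Bound the middle term by \eqref{tail} for $A$. By \eqref{goal},
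$f(x_s)$ is within $C\eps\enorm{x}+C\enorm{x-x_s}$ of $Mx+u+v$, where
$u$ and $v$ belong to $x_s$. The first assertion follows because
$u|_{R^c}=0$ and $\enorm{v}\le2\|v\|_{1,\infty}$. For the second, add
$\supp v$ to $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
In (i), choose $c$ so that $C\eps^2s<1$ in Theorem~\ref{thm:main}.
Then $u=v=0$. For (ii) we may assume $\eps\le c$, since
$\Delta_s\le2\sqrt2$. Apply (i) at sparsity
$k=\min\{s,\lfloor c^2/\eps^2\rfloor\}$. Splitting an $s$-sparse
vector into $\lceil s/k\rceil$ pieces of size at most $k$ gives
$\Delta_s\le\lceil s/k\rceil^{1/2}\Delta_k\lesssim\eps+\eps^2\sqrt s$.
\end{proof}

\section{Discussion}

We first check that the hypotheses are natural. Some condition on $A$
is needed, since any $A$ whose range is spanned by $s$ columns of
$\Phi$ has $\rho_s=0$. Some gap between $d$ and $s$ is needed too,
since for $d=s$ we have $\rho_s=0$ whenever $A=\Phi T$ with $T$
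unitary.

The set $R$ and the term $\eps^2\sqrt s$ might look like artifacts of
the proof. They are not, whichever RIP decoding matrix is used. Fix a
stable decoder for $\Phi$. Say that $A$ \emph{forces error $\eta$
against $n$ indices} if, for every monomial $M$ and every $R$ with
$|R|<n$, there is a unit vector $x\in\Sigma_s$ whose measurements
$y=Ax$ give
$$
\Phi x^\sharp=y\qquad\text{and}\qquad\enorm{(x^\sharp-Mx)|_{R^c}}\ge\eta.
$$
Taking $R=\emptyset$ shows that then $\Delta_s\ge c\eta$.

\begin{proposition}\label{prop:sharp}
Let $s\ge2$ and $d\ge2s$, and let $\Phi$ have the RIP with parameters
$(4s,0.1)$. In each case below there is a matrix $A$, having the RIP
with parameters $(2s,3/4)$, with the stated properties.
\begin{enumerate}
\item[(a)] For an integer $1\le t\le s$: $\rho_s\le2\sqrt{t/s}$, and
$A$ forces error $1/\sqrt2$ against $t$ indices.
\item[(b)] For $\eps>0$ with $\eps^2\sqrt s\le1/4$: $\rho_k\le3\eps$
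for all $k\le s$, and $A$ forces error $\eps^2\sqrt s/2$ against
$\lfloor d/s\rfloor$ indices.
\item[(c)] For $0<\eps\le1/4$: $\rho_k\le2\eps$ for all $k\le s$, and
$A$ forces error $\eps$ against $d/2$ indices.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case $A=\Phi T$, where $T$ maps $\Sigma_k$ into $\Sigma_{2k}$
and has singular values in $[3/4,5/4]$. This gives the RIP of $A$. By
\eqref{stable}, $x^\sharp=Tx$ whenever $Tx\in\Sigma_s$.

(a) Let $T$ rotate each of $t$ disjoint pairs of coordinates by
$45^\circ$ and fix the rest. Then $T$ maps $\Sigma_s$ into
$\Sigma_{s+t}$, and \eqref{prune} bounds $\rho_s$. The set $R$ misses
some pair. For $j$ in that pair, $T\ee_j$ has two entries of magnitude
$1/\sqrt2$ outside $R$, while $M\ee_j$ is $1$-sparse.

(b) Take $\lfloor d/s\rfloor$ disjoint blocks of $s$ indices, each
consisting of one \emph{head} and a \emph{body} of $s-1$ indices. Let
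$T$ add to each head $\eps^2$ times the sum of the entries in its
body. Then $\enorm{T-I}\le\eps^2\sqrt s\le1/4$.

For a unit vector $x\in\Sigma_k$, the vector $h=Tx-x$ is $k$-sparse
and has $\|h\|_1\le\eps^2\sqrt k$. If $\eps^2k\le1$, then
$\enorm{h}\le\eps$ and we approximate $Tx$ by $x$. Otherwise let
$t=\lceil\eps^2k\rceil\le2\eps^2k$, so that
$\enorm{h-h_t}\le\|h\|_1/\sqrt t\le\eps$. By \eqref{prune}, the vector
$(x+h_t)_k$ is within $\eps+\frac54\sqrt2\,\eps$ of $Tx$. In both
cases the difference is $2k$-sparse, and the RIP gives
$\rho_k\le3\eps$.

The set $R$ misses some block. If $M_{jj}=0$ for some $j$ in its body,
then $x=\ee_j$ has error at least $1$. Otherwise let $x$ equal
$1/\sqrt{s-1}$ on the body and zero elsewhere. Then $Tx\in\Sigma_s$.
At the head, $Mx$ vanishes, while $Tx$ equals
$\eps^2\sqrt{s-1}\ge\eps^2\sqrt s/2$.

(c) Let $T\ee_j=\ee_j+\eps\ee_{j+1}$, with indices modulo $d$. The set
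$R$ misses both $j$ and $j+1$ for some $j$, and we take $x=\ee_j$.
\end{proof}

Part (a) shows that the size $\eps^2s$ of $R$, and the range of
Corollary~\ref{cor:norm}(i), are optimal up to constants. Parts (b)
and (c) show the same for the error $\eps+\eps^2\sqrt s$, up to the
point where it becomes of order one. For Corollary~\ref{cor:decode}
this requires $\lfloor d/s\rfloor>C\eps^2s$, which holds throughout
that range once $d$ is a large multiple of $s^{3/2}$. For
Corollary~\ref{cor:norm}(ii) it holds for all $d\ge2s$. We have not
tried to optimize the constants.

To summarize, what a small residual guarantees depends on how it
compares with the sparsity. Below order $s^{-1/2}$, the residual level
is equivalent to the mismatch $\Delta_s$, and nothing can hide except
a relabeling and rescaling. Between $s^{-1/2}$ and $s^{-1/4}$, about
$\eps^2s$ fixed coordinates can be entirely wrong, while the others
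are recovered to within $\eps^2\sqrt s$. From order $s^{-1/4}$ on,
errors comparable to the whole signal can occur at places that move
with the signal, even if the residual is small at every sparsity up to
$s$. In all three ranges, each reconstruction is accurate to
$O(\eps)$ apart from $O(\eps^2s)$ of its entries.

\end{document}
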